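\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,tikz}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newcommand{\indep}{\mathrel{\perp\mkern-10mu\perp}}
\newcommand{\dsep}{\perp_{\mathrm d}}
\newcommand{\g}{\mathcal G}
\newcommand{\Prob}{\mathbb P}
\DeclareMathOperator{\An}{An}
\DeclareMathOperator{\Pa}{Pa}
\DeclareMathOperator{\Prune}{Prune}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{algo}{Algorithm}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Minimum Confounder Selection: Methods and Limits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
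\maketitle

\begin{abstract}
Suppose the measured covariates control for confounding but the causal graph
is unknown. Alternating between the Markov boundaries of the treatment and the
outcome is known to give an adjustment set from which nothing can be removed,
yet this set can be far larger than necessary. We give a procedure that, under
weaker assumptions, returns an adjustment set of the smallest possible size.
Its worst-case number of conditional independence tests is optimal up to a
factor $1+o(1)$. For $p$ covariates this number is of order
$\varphi^p/\sqrt p$, where $\varphi\approx1.618$ is the golden ratio; without
hidden variables the base drops to about $1.466$. We obtain equally sharp
counts for every fixed approximation factor, and we show that the alternating
method is optimal, to first order, for its own objective.
\end{abstract}

\section{Introduction}\label{sec:intro}

An investigator who is prepared to assume that $p$ recorded covariates control
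for confounding will often want to adjust for fewer of them. A short list is
easier to match on, to explain, and to collect again in a later study. This
article asks how the shortest valid list can be found when the causal graph is
unknown, and how many conditional independence tests it takes.

The established approach is to delete covariates that carry no further
information about the treatment or the outcome
\citep{robins1997,vanderweele2011}. \citet{deluna2011} iterated the two kinds
of deletion. The main theorem of \citet[Theorem~2]{guo2022} states that, for a
binary treatment and a positive distribution, the limit of this iteration
controls for confounding, and that under faithfulness none of its proper
subsets does. The limit is thus \emph{minimal}. The theorem does not compare it
with sets that use a deleted covariate, and the limit may contain about half of
the covariates when a single one would do (Example~\ref{ex:gap}).

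When the graph is given, a set of \emph{minimum} size is a minimum vertex cut
in a moral graph and can be computed in polynomial time
\citep{acid1996,tian1998,zander2019}; \citet{smucler2022} identified the most
efficient such set. One could therefore try to learn the graph first. However,
\citet[Theorem~2]{franquesa2026} showed that confirming a Markov equivalence
class takes at least $2^s-s-1$ tests, where $s$ is the size of the largest
undirected clique of the essential graph. This is at least $2^p-p-1$ when the
covariates are pairwise adjacent, even with no hidden variables. Exhaustive
selection \citep[see, e.g.,][]{huang2026} likewise has $2^p$ subsets to
classify. Local methods \citep{li2024,liu2026} search the Markov blanket of the
outcome or the treatment for some valid set, without assuming that one is
given. They do not aim at minimum size, and the smallest set can lie outside
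both blankets.

We strengthen the conclusion of \citet[Theorem~2]{guo2022} from minimal to
minimum by adding a step that brings deleted covariates back
(Theorem~\ref{thm:main}). As in their theorem, the output controls for
confounding without any graphical assumption. In addition, overlap replaces
joint positivity, and the treatment may have any finite number of levels. In
the worst case the procedure uses $1+o(1)$ times
\begin{equation}\label{eq:intro}
 \max_{0\le k\le p}\ \sum_{j=1}^{k-1}(k-j)\binom{p-k}{j}
 =\Theta\Bigl(\frac{\varphi^{p}}{\sqrt p}\Bigr),
 \qquad \varphi=\frac{1+\sqrt5}{2},
\end{equation}
tests, and every deterministic procedure needs at least the number on the left
(Theorem~\ref{thm:count}). The same theorem covers graphs without hidden
variables and approximate minimization. We also show that a minimal set costs
$\binom p2+O(p)$ tests (Theorem~\ref{thm:minimal}). To our knowledge, none of
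these test counts was known.

Three earlier ideas enter the proofs: the reduction of d-separators to vertex
cuts, cited above; the principle that a minimal independence reveals ancestors
\citep{claassen2011}; and, for lower bounds, hiding an independence in a clique
behind an untested conditioning set \citep{zhang2024,franquesa2026}. Our main
addition is to let the disjoint paths dual to a minimum cut decide which tests
to run, which brings the upper bound down to the lower bound.

Section~\ref{sec:objectives} sets out the objectives,
Section~\ref{sec:approaches} presents the methods and their guarantees, and
Section~\ref{sec:discussion} discusses their scope. All proofs are in the
Appendix. We identify a random vector with the set of its coordinates, and we
write $V\setminus v$ and $V\cup v$ for $V\setminus\{v\}$ and $V\cup\{v\}$.

\section{Objectives of minimum confounder selection}\label{sec:objectives}

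Let $A$ be a treatment with finitely many levels and $Y$ an outcome. The
potential outcomes $Y_a$ satisfy $Y=Y_a$ on the event $\{A=a\}$. Let $S$ be the
set of measured pre-treatment covariates, with $|S|=p$, and let $Z\supseteq S$
also contain the relevant unmeasured ones.

\subsection{Primary objective}

\begin{definition}
A set $C\subseteq S$ \emph{controls for confounding}, or is \emph{sufficient},
if $Y_a\indep A\mid C$ for every level $a$.
\end{definition}

Whatever else it achieves, the selected set has to be sufficient. The following
two assumptions are all that we use for this purpose.

\begin{assumption}\label{as:S}
$S$ is sufficient.
\end{assumption}

\begin{assumption}[Overlap]\label{as:overlap}
$\Prob(A=a\mid S)>0$ almost surely, for every level $a$.
\end{assumption}

\subsection{Secondary objectives}

The first secondary objective is size. A sufficient set is \emph{minimal} if it
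has no sufficient proper subset. It is \emph{minimum} if its size is
\[
 \kappa\equiv\min\{|C|: C\subseteq S\text{ is sufficient}\}.
\]
Our guarantees on size require that a graph exists, but not that it is known.

\begin{assumption}[Faithfulness]\label{as:faith}
There is a directed acyclic graph (DAG) $\g$ over $Z\cup\{A,Y\}$ in which no
edge other than possibly $A\to Y$ leaves $A$ or $Y$, with the following
property. Let $\g^-$ be $\g$ without the edge $A\to Y$. For every $a$, the
conditional independencies among $(A,Y_a,S)$ are exactly the d-separations
among $(A,Y,S)$ in $\g^-$.
\end{assumption}

The graph $\g^-$ is the single-world intervention graph of
\citet{richardson2013} with its fixed vertex removed. Hence the hypotheses of
\citet[Theorem~2]{guo2022} imply Assumptions~\ref{as:S}--\ref{as:faith}. Let
$\mathcal M_1$ be the class of models that satisfy these three assumptions, and
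let $\mathcal M_2$ be the subclass without hidden variables, i.e., with $S=Z$.

The other secondary objective is to use few tests. A \emph{test} asks whether
$X_1\indep X_2\mid B$, for disjoint subsets $X_1,X_2,B$ of $S\cup\{A,Y\}$ with
$X_1,X_2$ nonempty, and receives the correct answer. A \emph{procedure} chooses
its tests adaptively and has no other access to the model. Our procedures only
use singletons $X_1,X_2$. Our lower bounds allow arbitrary sets, and also allow
$Y_a$ in place of $Y$. They therefore hold even if one may ask directly whether
a set is sufficient for $Y_a$.

\section{Approaches to minimum confounder selection}\label{sec:approaches}

Two kinds of tests will recur. For $B\subseteq S$ and $v\in S\setminus B$,
define the statements
\[
 \tau_A(v\mid B):\quad A\indep v\mid B,
 \qquad\qquad
 \tau_Y(v\mid B):\quad Y\indep v\mid A,B.
\]
The letter $x$ will denote one of $A$ and $Y$, and $\bar x$ the other.

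\subsection{Methods that only delete covariates}\label{sec:delete}

We begin with the alternating method, extended so that a given set $F$ is
protected from deletion.

\begin{algo}[$\Prune(F)$, for $F\subseteq S$]\label{alg:prune}
Start with $V=S$. An \emph{$x$-sweep} visits each $v\in V\setminus F$ once and
deletes it from $V$ if $\tau_x(v\mid V\setminus v)$ holds for the current $V$.
Perform $A$-sweeps and $Y$-sweeps alternately, beginning with an $A$-sweep.
Return $V$ as soon as a sweep other than the first deletes nothing.
\end{algo}

For positive distributions, $\Prune(\emptyset)$ is the set
$C^*_{\mathrm{AY}}(S)$ of \citet{guo2022}, and beginning with a $Y$-sweep gives
their $C^*_{\mathrm{YA}}(S)$. The next lemma adapts their theorem to our
assumptions.

\begin{lemma}[Pruning]\label{lem:prune}
Algorithm~\ref{alg:prune} uses at most $\binom p2+2p$ tests. Under
Assumptions~\ref{as:S} and~\ref{as:overlap}, its output is sufficient. If
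Assumption~\ref{as:faith} also holds, there is no sufficient $F'$ with
$F\subseteq F'\subsetneq\Prune(F)$. In that case $\Prune(\emptyset)$ is
minimal, and $\Prune(F)=F$ whenever $F$ is sufficient.
\end{lemma}

\begin{remark}[Several treatment levels]
\citet[Remark~1]{guo2022} state that deletion based on the outcome needs a
binary treatment in order to preserve sufficiency. Lemma~\ref{lem:delete} in
the Appendix shows that overlap is enough.
\end{remark}

If minimality is the goal, this method can hardly be improved.

\begin{theorem}[Cost of a minimal set]\label{thm:minimal}
Let $p\ge3$. Every deterministic procedure that returns a minimal sufficient
set for all models in $\mathcal M_1$ uses at least $\binom p2-1$ tests on one
of them.
\end{theorem}

However, a minimal set need not be small.

\begin{example}\label{ex:gap}
In Figure~\ref{fig:ex}(a), with $n\ge2$ and $p=2n+1$, we have
$C^*_{\mathrm{AY}}(S)=\{L_1,\dots,L_n\}$ and
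$C^*_{\mathrm{YA}}(S)=\{N_1,\dots,N_n\}$. The set $\{X\}$ is sufficient, but
$X$ is deleted in the first sweep, whichever kind it is.
\end{example}

\begin{figure}[t]
\centering
\begin{tikzpicture}[>=stealth,thick,
  rv/.style={circle,draw,inner sep=1pt,minimum size=6.5mm}]
\begin{scope}
 \node[rv] (A) at (0,0) {$A$};
 \node[rv] (Y) at (3.4,0) {$Y$};
 \node[rv] (L1) at (-0.7,1.3) {$L_1$};
 \node at (0.05,1.3) {$\cdots$};
 \node[rv] (Ln) at (0.8,1.3) {$L_n$};
 \node[rv] (N1) at (2.6,1.3) {$N_1$};
 \node at (3.38,1.3) {$\cdots$};
 \node[rv] (Nn) at (4.1,1.3) {$N_n$};
 \node[rv] (X) at (1.7,2.8) {$X$};
 \foreach \u/\w in {A/Y,L1/A,Ln/A,N1/Y,Nn/Y,X/L1,X/Ln,X/N1,X/Nn}
   \draw[->] (\u) -- (\w);
 \node at (1.7,-0.7) {(a)};
\end{scope}
\begin{scope}[xshift=7.5cm]
 \node[rv] (A) at (0,0) {$A$};
 \node[rv] (Y) at (3.4,0) {$Y$};
 \node[rv] (L1) at (-0.7,1.4) {$L_1$};
 \node[rv] (L2) at (0.7,1.7) {$L_2$};
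 \node[rv] (X) at (2,0.8) {$X$};
 \node[rv] (Q) at (0,2.8) {$Q$};
 \node[rv,dashed] (U) at (3.4,2.8) {$U$};
 \foreach \u/\w in {A/Y,L1/A,L2/A,X/L1,X/L2,X/Y,L1/Q,L2/Q,U/Q,U/Y}
   \draw[->] (\u) -- (\w);
 \node at (1.7,-0.7) {(b)};
\end{scope}
\end{tikzpicture}
\caption{In both graphs $\{X\}$ is the minimum sufficient set. (a) $X$ belongs
to neither Markov boundary. (b) $U$ is hidden. The independence
$Y\indep L_1\mid A,L_2,X$ is lost when $Q$ is also conditioned on.}
\label{fig:ex}
\end{figure}

\subsection{Methods that assume the causes are known}\label{sec:known}

Let $D\equiv S\cap\An_{\g}(\{A,Y\})$ be the set of measured causes of the
treatment or the outcome. This is the set chosen by the disjunctive cause
criterion of \citet{vanderweele2011}. Inside $D$, sufficiency can be read off
an undirected graph that is cheap to learn.

\begin{definition}[Dependence graph]
For $K\subseteq S$, let $\Gamma_K$ be the undirected graph on $K\cup\{A,Y\}$
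with the following edges. Two covariates $u,v$ are adjacent unless
$u\indep v\mid K\setminus\{u,v\}$. A covariate $v$ is adjacent to
$x\in\{A,Y\}$ unless $\tau_x(v\mid K\setminus v)$ holds. The vertices $A$ and
$Y$ are not adjacent.
\end{definition}

A set \emph{separates} two vertices of an undirected graph if it meets every
path between them.

\begin{proposition}\label{prop:cut}
Suppose Assumptions~\ref{as:S}--\ref{as:faith} hold.
\begin{enumerate}[(i)]
\item If $C$ is sufficient, so is $C\cap D$.
\item If $K\subseteq D$ is sufficient, then $C\subseteq K$ is sufficient if and
only if it separates $A$ from $Y$ in $\Gamma_K$.
\end{enumerate}
\end{proposition}

Thus, if $D$ is known, a smallest separator in $\Gamma_D$ is a minimum
sufficient set, and it costs at most $\binom p2+2p$ tests. We cannot use $S$ in
place of $D$. In Figure~\ref{fig:ex}(b), the graph $\Gamma_S$ joins both $L_1$
and $L_2$ to $A$ and to $Y$, so $\{X\}$ is not a separator.

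\subsection{Methods that must discover the causes}\label{sec:discover}

When $D$ is unknown, we maintain a set $K$ of established causes and take a
smallest separator $C$ in $\Gamma_K$. By the theorem of \citet{menger1927},
$\Gamma_K$ contains $|C|$ paths from $A$ to $Y$ with disjoint interiors. Each
of them contains exactly one vertex of $C$. Any smaller sufficient set misses
one of these paths, and so must break it by means of covariates outside $K$.
We search for such covariates and add them to $K$.

The algorithm has two inputs: the index $d\in\{1,2\}$ of the model class
$\mathcal M_d$, and an approximation factor $\alpha\ge1$. The principal case is
$d=\alpha=1$.

\begin{algo}[Selection by expansion]\label{alg:expand}\leavevmode
\begin{enumerate}
\item \emph{Start.} If $d=1$, put $K=\Prune(\emptyset)$ and $I=\emptyset$. If
$d=2$, put $K=R_A\cup R_Y$ and $I=R_A\cap R_Y$, where
$R_x=\{v\in S:\tau_x(v\mid S\setminus v)\text{ fails}\}$.

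\item \emph{Cut.} Compute $\Gamma_K$, a smallest $C\subseteq K$ that separates
$A$ from $Y$ in it, and $k=|C|$ paths from $A$ to $Y$ with disjoint interiors.
Put $h=\lceil k/\alpha\rceil-|I|$. At least $h$ of the paths avoid $I$. Call
these $\pi_1,\pi_2,\dots$, and let $c_i$ be the vertex of $C$ on $\pi_i$.

\item \emph{Sides.} Put
\[
 S_Y=\{v\in S\setminus C:\tau_A(v\mid C)\text{ holds}\},\qquad
 S_A=S\setminus(C\cup S_Y),
\]
and $B_{x,i}=\bigl(C\cup(K\cap S_x)\bigr)\setminus\pi_i$.

\item \emph{Search.} For $j=1,\dots,h-1$ in increasing order, test
\[
 \tau_x(c_i\mid B_{x,i}\cup P)
\]
for all $x\in\{A,Y\}$, all $P\subseteq S_x\setminus K$ with $|P|=j$, and all
$i\le h-j$. At the first statement that holds, replace $K$ by $K\cup P$ and go
back to Step~2.

\item \emph{Finish.} If no statement holds, return $\Prune(C)$.
\end{enumerate}
\end{algo}

A \emph{round} is one pass through Steps~2--4. Every round but the last
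enlarges $K$, so there are at most $p+1$ rounds. Call $(K,I)$
\emph{admissible} if $K$ is a sufficient subset of $D$ and $I$ is contained in
every sufficient set. The next two lemmas say that the search adds only causes,
and that it succeeds whenever $C$ is too large.

\begin{lemma}[Soundness of the search]\label{lem:sound}
For a model in $\mathcal M_d$, the pair $(K,I)$ is admissible in every round.
\end{lemma}

\begin{lemma}[Completeness of the search]\label{lem:complete}
For a model in $\mathcal M_d$, consider any round and any sufficient $C'$ with
$|C'|<k/\alpha$. Then one of the statements listed in Step~4 holds with
$P\subseteq C'\setminus K$.
\end{lemma}

\begin{theorem}[Minimum sufficient adjustment sets]\label{thm:main}
Under Assumptions~\ref{as:S} and~\ref{as:overlap}, the output of
Algorithm~\ref{alg:expand} controls for confounding. For every model in
$\mathcal M_d$, the output is also minimal and has at most $\alpha\kappa$
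elements. In particular, if $d=\alpha=1$ and
Assumptions~\ref{as:S}--\ref{as:faith} hold, then no subset of $S$ with fewer
elements than the output controls for confounding.
\end{theorem}

\begin{example}
Take $d=\alpha=1$ in Figure~\ref{fig:ex}(a). The first round has
$K=C=\{L_1,\dots,L_n\}$, paths $A-L_i-Y$, and $S_Y=\{X,N_1,\dots,N_n\}$. The
search adds $P=\{X\}$ because $Y\indep L_1\mid A,L_2,\dots,L_n,X$. The second
round has $C=\{X\}$ and $h=1$, so $\{X\}$ is returned.
\end{example}

It remains to count the tests. For fixed $d$ and $\alpha$, define
\begin{equation}\label{eq:T}
 t(m,h)\equiv\sum_{j=1}^{h-1}(h-j)\binom mj,
 \qquad
 T(p)\equiv\max_{0\le k\le p/d}t\bigl(p-dk,\lceil k/\alpha\rceil\bigr),
\end{equation}
where $k$ is an integer. Let $\lambda>1$ be the solution of
$\lambda^{d\alpha+1}=\lambda^{d\alpha}+1$.

\begin{theorem}[Cost of a minimum set]\label{thm:count}
Fix $d\in\{1,2\}$ and $\alpha\ge1$. Consider the task of returning a sufficient
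set of size at most $\alpha\kappa$ for every model in $\mathcal M_d$ with $p$
covariates.
\begin{enumerate}[(i)]
\item Algorithm~\ref{alg:expand} uses at most $(1+o(1))\,T(p)$ tests as
$p\to\infty$, uniformly over $\mathcal M_d$.
\item Every deterministic procedure for the task uses at least $T(p)$ tests on
some model. Every randomized procedure that succeeds with probability at least
$2/3$ on each model uses $\Omega(T(p))$ tests in expectation on some model.
\item $T(p)=\Theta(\lambda^p/\sqrt p)$.
\end{enumerate}
\end{theorem}

For $d=\alpha=1$ we have $\lambda=\varphi$, which gives \eqref{eq:intro}.
Informally, a current solution of size $k$ occupies $k$ covariates, so a better
one must be sought among roughly $\binom{p-k}{k}$ candidates. Without hidden
variables two solutions are available from the start, the count becomes
$\binom{p-2k}{k}$, and $\lambda\approx1.466$. For $\alpha=2$ the two bases are
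about $1.466$ and $1.325$. The models behind the lower bounds in
Theorems~\ref{thm:minimal} and~\ref{thm:count} are binary and positive, and
satisfy all the hypotheses of \citet[Theorem~2]{guo2022}.

With a polynomial budget, the search can be cut short. This still improves on
minimality, but no such procedure has an approximation factor that is sublinear
in $p$.

\begin{proposition}[Polynomially many tests]\label{prop:poly}
Fix an integer $J\ge1$ and consider models in $\mathcal M_1$.
\begin{enumerate}[(i)]
\item Run Algorithm~\ref{alg:expand} with $d=\alpha=1$ and with Step~4
restricted to $j\le J$. It uses $O(p^{J+2})$ tests and returns a minimal
sufficient set $C$ such that every sufficient $C'$ with $|C'|<|C|$ has
$|C'\setminus C|>J$.
\item Let $p$ be large. A deterministic procedure that always returns a
sufficient set after at most $p^J$ tests returns at least $\lfloor p/2\rfloor$
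covariates on some model with $\kappa\le J+1$.
\end{enumerate}
\end{proposition}

\section{Discussion}\label{sec:discussion}

The assumptions that have been used to obtain a minimal adjustment set are
enough to obtain a minimum one, but the two objectives differ in cost. The
first takes $\binom p2+O(p)$ tests. The second takes exponentially many in the
worst case, although exponentially fewer than learning the graph.

The results also measure the value of partial structural knowledge. Once $S$ is
assumed sufficient, the disjunctive cause criterion is not needed for validity.
Even so, knowing which covariates it selects lowers the cost of a minimum set
from order $\varphi^p/\sqrt p$ to at most order $p^2$. Knowing only that
nothing is hidden lowers the base and leaves the cost exponential.

Our analysis assumes that tests are answered without error, so it gives no
finite-sample guarantee. The lower bounds concern procedures based on
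conditional independence, and do not exclude faster methods that exploit a
parametric model. Finally, the smallest set need not give the most precise
estimator; see \citet{smucler2022} for that objective.

\appendix
\section{Conditional independence and deletion}

We use the usual rules for conditional independence: symmetry; decomposition
and weak union, by which $X_1\indep(X_2,X_3)\mid B$ implies
$X_1\indep X_2\mid B$ and $X_1\indep X_3\mid B,X_2$, respectively; and
contraction, by which these two statements together imply the first.

\begin{lemma}\label{lem:delete}
Suppose Assumption~\ref{as:overlap} holds and $B\cup v$ is sufficient, where
$v\notin B$. Then
\begin{align*}
 \tau_A(v\mid B)&\iff A\indep(Y_a,v)\mid B\ \text{ for every }a,\\
 \tau_Y(v\mid B)&\iff Y_a\indep(A,v)\mid B\ \text{ for every }a.
\end{align*}
In particular, either statement implies that $B$ is sufficient.
\end{lemma}

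\begin{proof}
The first line is contraction and decomposition. The second follows the
argument for prognostic scores \citep{hansen2008}. Suppose $\tau_Y(v\mid B)$
holds, and fix $a$ and a measurable set $E$. There are functions $f$ and $g$
with
\[
 \Prob(Y_a\in E\mid A,B,v)=f(B,v),\qquad \Prob(Y\in E\mid A,B,v)=g(A,B).
\]
The left sides agree almost surely on $\{A=a\}$. So the event
$\{f(B,v)\ne g(a,B)\}$, which is determined by $S$, meets $\{A=a\}$ in a null
set. By overlap it is itself null. Thus $\Prob(Y_a\in E\mid A,B,v)$ is a
function of $B$, as required.

Conversely, suppose $Y_a\indep(A,v)\mid B$ for every $a$. On $\{A=a\}$ we have
$\Prob(Y\in E\mid A,B,v)=\Prob(Y_a\in E\mid B)$. Hence this probability is a
function of $(A,B)$.
\end{proof}

\begin{lemma}\label{lem:stable}
Let $V=\Prune(F)$. Then $\tau_x(v\mid V\setminus v)$ fails for every
$v\in V\setminus F$ and $x\in\{A,Y\}$.
\end{lemma}

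\begin{proof}
The last sweep deletes nothing, which settles one value of $x$. The preceding
sweep also ends at $V$; suppose it is an $A$-sweep. Let $V'\supseteq V$ be the
current set when it visits $v$. Contraction, applied to the later deletions,
gives $A\indep V'\setminus V\mid V$. If $A\indep v\mid V\setminus v$ held, then
contraction and weak union would give $A\indep v\mid V'\setminus v$, and $v$
would have been deleted. For a $Y$-sweep, replace $A$ by $Y$ and add $A$ to
every conditioning set.
\end{proof}

\section{Graphical results}

\subsection{Moral graphs and d-separation}

A path in a DAG is \emph{open} given $B$ if none of its non-colliders is in $B$
and each of its colliders is an ancestor of $B$. Every vertex is its own
ancestor. Two sets are d-separated given $B$ if no open path joins them. In
this appendix, d-separation $\dsep$, parents $\Pa$ and ancestors $\An$ refer to
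$\g^-$. A set $V$ is \emph{ancestral} if $\An(V)=V$. Its \emph{moral graph}
$H(V)$ is the undirected graph on $V$ that joins two vertices if they lie in a
common \emph{family} $\{w\}\cup\Pa(w)$ with $w\in V$. Note that $H(V)$ is a
subgraph of $H(V')$ when $V\subseteq V'$.

We use two standard facts. First, for disjoint sets
\citep[Proposition~3.25]{lauritzen1996},
\begin{equation}\label{eq:moral}
 X_1\dsep X_2\mid B\iff
 B\text{ separates }X_1\text{ from }X_2\text{ in }H(\An(X_1\cup X_2\cup B)).
\end{equation}
Second, d-separation obeys the rules listed in Appendix~A and two more
\citep[Chapter~3, Theorem~11]{pearl1988}:
\begin{description}
\item[Composition] If $X_1\dsep X_2\mid B$ and $X_1\dsep X_3\mid B$, then
$X_1\dsep X_2\cup X_3\mid B$.
\item[Weak transitivity] If $X_1\dsep X_2\mid B$ and $X_1\dsep X_2\mid B\cup v$
for a vertex $v$, then $X_1\dsep v\mid B$ or $X_2\dsep v\mid B$.
\end{description}
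Put $W=\An(\{A,Y\})$ and $H=H(W)$, so that $D=S\cap W$. Under
Assumption~\ref{as:faith}, a set $C$ is sufficient if and only if
$A\dsep Y\mid C$. Parts (i) and (ii) below are classical
\citep{acid1996,tian1998}.

\begin{lemma}\label{lem:basic}
Suppose Assumptions~\ref{as:overlap} and~\ref{as:faith} hold.
\begin{enumerate}[(i)]
\item If $V$ is ancestral, $u,v\in V$ and $u\dsep v\mid B$, then
$u\dsep v\mid B\cap V$.
\item A set $C\subseteq D$ is sufficient if and only if it separates $A$ from
$Y$ in $H$. Hence any set between such a $C$ and $D$ is sufficient.
\item If $x=A$, or if $B\cup v$ is sufficient, then $\tau_x(v\mid B)$ holds if
and only if $x\dsep v\mid B$.
\item If $B\cup v\subseteq D$ is sufficient, then $\tau_x(v\mid B)$ holds if
and only if $B$ separates $x$ from $v$ in $H$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) A path in $H(\An(\{u,v\}\cup(B\cap V)))$ stays in $V$, so if it avoids
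$B\cap V$ then it avoids $B$. It is also a path in $H(\An(\{u,v\}\cup B))$. Now
apply \eqref{eq:moral}.

(ii) This is \eqref{eq:moral}, since $\An(\{A,Y\}\cup C)=W$.

(iii) For $x=A$ this is Assumption~\ref{as:faith}. If $B\cup v$ is sufficient,
Lemma~\ref{lem:delete} gives, for either $x$,
\begin{equation}\label{eq:joint}
 \tau_x(v\mid B)\iff x\dsep\{\bar x,v\}\mid B.
\end{equation}
Since $x\dsep\bar x\mid B\cup v$, the right side is equivalent to
$x\dsep v\mid B$ by contraction and decomposition.

(iv) By \eqref{eq:joint} and \eqref{eq:moral}, $\tau_x(v\mid B)$ holds if and
only if $B$ separates $x$ from both $\bar x$ and $v$ in $H$. By (ii), a path
from $x$ to $\bar x$ that avoids $B$ passes through $v$. So separation from $v$
implies separation from $\bar x$.
\end{proof}

\subsection{Pruning}

\begin{proof}[Proof of Lemma~\ref{lem:prune}]
Every sweep other than the first and the last deletes a covariate. The number
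of tests is therefore at most $p+p+(p-1)+\dots+1=\binom p2+2p$. Each deletion
preserves sufficiency by Lemma~\ref{lem:delete}.

Now add Assumption~\ref{as:faith}. Let $V=\Prune(F)$ and suppose $F'$ is
sufficient with $F\subseteq F'\subsetneq V$. Following \citet{tian1998}, we
find $v\in V\setminus F'$ such that $V\setminus v$ is sufficient. Let
$W'=\An(\{A,Y\}\cup F')$. If $V\subseteq W'$, any $v\in V\setminus F'$ works by
\eqref{eq:moral}, because $F'$ already separates $A$ from $Y$ in $H(W')$.
Otherwise let $v$ be the last vertex of $V\setminus W'$ in a topological order.
Then $v\notin\An(\{A,Y\}\cup(V\setminus v))$. Lemma~\ref{lem:basic}(i), applied
to this ancestral set, shows that $V\setminus v$ is sufficient.

Weak transitivity now gives $x\dsep v\mid V\setminus v$ for some $x$. By
Lemma~\ref{lem:basic}(iii), $\tau_x(v\mid V\setminus v)$ holds, contrary to
Lemma~\ref{lem:stable}.
\end{proof}

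\subsection{The dependence graph}

Call a walk \emph{$K$-free} if none of its interior vertices is in $K$. Suppose
$K\subseteq D$ is sufficient, and let $H'=H(\An(K))$, a subgraph of $H$. By
\eqref{eq:moral} and Lemma~\ref{lem:basic}(iv), for $u,v\in K$,
\begin{equation}\label{eq:edges}
\begin{aligned}
 u-v\text{ in }\Gamma_K&\iff\text{a $K$-free path joins $u$ and $v$ in }H',\\
 x-v\text{ in }\Gamma_K&\iff\text{a $K$-free path joins $x$ and $v$ in }H.
\end{aligned}
\end{equation}
So every path in $\Gamma_K$ \emph{lifts} to a walk in $H$ with the same
endpoints and the same vertices of $K$.

\begin{proof}[Proof of Proposition~\ref{prop:cut}]
Part (i) is Lemma~\ref{lem:basic}(i) with $V=W$. For (ii), by
Lemma~\ref{lem:basic}(ii) we must show that $C$ separates $A$ from $Y$ in
$\Gamma_K$ exactly when it does so in $H$. A path in $\Gamma_K$ that avoids $C$
lifts to a walk in $H$ that avoids $C$.

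Conversely, let $\rho$ be a path from $A$ to $Y$ in $H$ that avoids $C$. Let
$u_1,\dots,u_n$ be its vertices in $K$, in order; $n\ge1$ because $K$ is
sufficient. By \eqref{eq:edges}, $\Gamma_K$ has the edges $A-u_1$ and $u_n-Y$.
Let $r$ be the largest index with $A-u_r$, and let $s\ge r$ be the smallest
index with $u_s-Y$.

We claim that for $r\le i<s$ the segment of $\rho$ from $u_i$ to $u_{i+1}$ lies
in $H'$. If not, one of its edges lies in the family of some
$w\in W\setminus\An(K)$. There is a directed path, possibly of length zero,
from $w$ to some $x\in\{A,Y\}$, and it avoids $K$. Both ends of the edge are
equal or adjacent to $w$ in $H$. Continuing from them along the segment, we get
$K$-free walks in $H$ from $x$ to $u_i$ and from $x$ to $u_{i+1}$. Hence both
vertices are adjacent to $x$ in $\Gamma_K$. This contradicts the choice of $r$
if $x=A$, and that of $s$ if $x=Y$.

By the claim and \eqref{eq:edges}, $A,u_r,\dots,u_s,Y$ is a path in $\Gamma_K$
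that avoids $C$.
\end{proof}

\subsection{Selection by expansion}

\begin{proof}[Proof of Lemma~\ref{lem:sound}]
Consider Step~1. If $d=1$, then $K$ is minimal by Lemma~\ref{lem:prune}, so
$K\subseteq D$ by Proposition~\ref{prop:cut}(i). If $d=2$, then
$\Pa(x)\subseteq S$. Since $x$ has no children in $\g^-$, a set containing
$\Pa(x)$ blocks every path from $x$ to a non-parent. Thus $\Pa(x)$ is
sufficient, and $R_x=\Pa(x)$ by Lemma~\ref{lem:basic}(iii). It follows that $K$
is a sufficient subset of $D$. Each $v\in I$ lies on the path
$A\leftarrow v\to Y$, and so belongs to every sufficient set.

Now suppose a round starts from an admissible pair. By
Proposition~\ref{prop:cut}(ii), $C$ is sufficient. We record two facts, valid
for each $x$ and $i$.
\begin{enumerate}[(a)]
\item \emph{$\tau_x(c_i\mid B_{x,i})$ fails.} The set $B_{x,i}\cup c_i$ lies
between $C$ and $D$, so it is sufficient. The part of $\pi_i$ from $x$ to $c_i$
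lifts to a walk in $H$ that avoids $B_{x,i}\subseteq K\setminus\pi_i$. Apply
Lemma~\ref{lem:basic}(iv).

\item \emph{For every $P\subseteq S_x\setminus K$, the statement
$\tau_x(c_i\mid B_{x,i}\cup P)$ is equivalent to
$x\dsep c_i\mid B_{x,i}\cup P$.} By Lemma~\ref{lem:basic}(iii), we only need
$B_{Y,i}\cup P\cup c_i$ to be sufficient when $x=Y$. This set equals $C\cup Q$
for some $Q\subseteq S_Y$. By the definition of $S_Y$ and composition,
$A\dsep Q\cup\{Y\}\mid C$. Weak union gives $A\dsep Y\mid C\cup Q$.
\end{enumerate}
Suppose the search stops at $(x,P,i)$. By (b) and Lemma~\ref{lem:basic}(i),
$\tau_x(c_i\mid B_{x,i}\cup(P\cap D))$ holds. By (a), $P\cap D$ is nonempty. If
it were smaller than $P$, then $(x,P\cap D,i)$ would have been tested earlier,
since $i\le h-|P|\le h-|P\cap D|$. Hence $P\subseteq D$, and $(K\cup P,I)$ is
admissible by Lemma~\ref{lem:basic}(ii).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:complete}]
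By Proposition~\ref{prop:cut}(i) we may assume $C'\subseteq D$. Put
\[
 O=(C'\cap K)\setminus I,\qquad P_x=(C'\cap S_x)\setminus K.
\]
Since $I\subseteq C'\cap K$ and $|C'|\le\lceil k/\alpha\rceil-1$, for each $x$
we have
\begin{equation}\label{eq:budget}
 |O|+1\le h-|P_x|.
\end{equation}
The interiors of $\pi_1,\dots,\pi_{|O|+1}$ are disjoint subsets of
$K\setminus I$. So some $\pi_i$ with $i\le|O|+1$ avoids $C'$. In particular
$c_i\notin C'$. As $C'$ separates $A$ from $Y$ in $H$, it separates $c_i$ from
some $x\in\{A,Y\}$.

We claim that $B_{x,i}\cup P_x$ also separates $x$ from $c_i$ in $H$. Suppose a
path from $x$ to $c_i$ avoids this set. Then it avoids $C\setminus c_i$. It
contains some $w\in C'$, and $w\ne c_i$, so its part from $x$ to $w$ avoids
$C$. If $x=A$, then $C$ does not separate $A$ from $w$. If $x=Y$, then $C$ does
separate $A$ from $w$, because it separates $A$ from $Y$. In both cases
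Lemma~\ref{lem:basic}(iv), applied to the sufficient set $C\cup w$, gives
$w\in S_x$. If $w\notin K$, then $w\in P_x$. If $w\in K$, then $w\in B_{x,i}$,
because $\pi_i$ avoids $C'$. Either conclusion contradicts the choice of the
path.

The set $B_{x,i}\cup P_x\cup c_i$ lies between $C$ and $D$. By the claim and
Lemma~\ref{lem:basic}(iv), $\tau_x(c_i\mid B_{x,i}\cup P_x)$ holds. Fact (a)
above shows that $P_x\ne\emptyset$, and \eqref{eq:budget} gives
$1\le i\le h-|P_x|$. So this statement is listed in Step~4.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Whatever the test results, the algorithm stops and returns $\Prune(C)$ for some
$C$. This set is sufficient by Lemma~\ref{lem:prune}. For a model in
$\mathcal M_d$, Lemma~\ref{lem:sound} and Proposition~\ref{prop:cut}(ii) show
that the final $C$ is a smallest sufficient subset of $K$. Hence $C$ is minimal
and $\Prune(C)=C$. No statement holds in the final search, so
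$\kappa\ge|C|/\alpha$ by Lemma~\ref{lem:complete}.
\end{proof}

\section{Number of tests}

\subsection{Growth rate and upper bounds}

\begin{proof}[Proof of Theorem~\ref{thm:count}(iii)]
Put $\beta=d\alpha$ and $\theta=\lambda^{-\beta-1}$, so that
$1-\theta=\lambda^{-1}$. Let $b(m,j)=\binom mj\theta^j(1-\theta)^{m-j}$. Then
\begin{equation}\label{eq:binom}
 \binom mj=\lambda^{m+\beta j}\,b(m,j).
\end{equation}
By Stirling's formula, $\max_jb(m,j)=O(m^{-1/2})$, and
$b(m,j)=\Theta(m^{-1/2})$ when $j=\theta m+O(1)$.

Let $m=p-dk$, $h=\lceil k/\alpha\rceil$ and $j=h-1-s$ with $s\ge0$. Since
$\beta(h-1)<dk$, we have $m+\beta j\le p-\beta s$. If $m\ge p/(2+2\beta)$, then
\eqref{eq:binom} gives
\[
 t(m,h)\le O(p^{-1/2})\,\lambda^p\sum_{s\ge0}(s+1)\lambda^{-\beta s}
 =O(\lambda^p/\sqrt p).
\]
Otherwise every nonzero term has $m+\beta j\le(1+\beta)m\le p/2$, so
$t(m,h)\le p^2\lambda^{p/2}$.

For the reverse bound, take $j=\lfloor\theta p/(1+\beta\theta)\rfloor$ and
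$k=\lfloor\alpha j\rfloor+1$. Then $h=j+1$, $m=p-\beta j+O(1)$ and
$j=\theta m+O(1)$. For this $k$ and large $p$,
\begin{equation}\label{eq:single}
 T(p)\ge\binom{p-dk}{h-1}=\Theta(\lambda^p/\sqrt p).
\end{equation}
This completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:count}(i)]
All steps other than Step~4 use $O(p^3)$ tests in total. Let $K_r,k_r,h_r$ be
the values in round $r$, and put $\ell_r=k_r-|I|\ge0$. Then
$h_r\le\lceil\ell_r/\alpha\rceil$. Since $k_r$ is the least size of a
sufficient subset of $K_r$, the sequence $\ell_r$ does not increase.

We also have $|K_1|\ge d\ell_1$. This is clear for $d=1$. For $d=2$, both $R_A$
and $R_Y$ are sufficient, so $|K_1|=|R_A|+|R_Y|-|I|\ge2k_1-|I|\ge2\ell_1$.

The sets $S_A\setminus K$ and $S_Y\setminus K$ are disjoint, so each nonempty
$P\subseteq S\setminus K$ is tested with at most one value of $x$. Step~4 of
round $r$ therefore uses at most $t(p-|K_r|,h_r)$ tests. The function $t$ is
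nondecreasing in both arguments. Hence, for each integer $s\ge0$,
\begin{equation}\label{eq:round}
 |K_r|\ge|K_1|+s\quad\Longrightarrow\quad
 t(p-|K_r|,h_r)\le t\bigl(p-s-d\ell_r,\lceil\ell_r/\alpha\rceil\bigr)\le T(p-s).
\end{equation}

Choose $\epsilon\in(0,1/2)$ so small that
$\sum_{j\le\epsilon p}\binom pj\le(e/\epsilon)^{\epsilon p}\le\lambda^{p/2}$.
Call a round \emph{long} if it tests some $P$ with $|P|>\epsilon p$. In a round
that is not long, Step~4 uses at most $p\lambda^{p/2}$ tests. In the first long
round, it uses at most $T(p)$ by \eqref{eq:round}. That round is either the
last one or adds more than $\epsilon p$ covariates to $K$. So in each later
round Step~4 uses at most $T(p-\lceil\epsilon p\rceil)$ tests. By part (iii),
the total is at most
\[
 T(p)+O\bigl(p^3+p^2\lambda^{p/2}+p\lambda^{(1-\epsilon)p}\bigr)
 =(1+o(1))\,T(p).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:poly}(i)]
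Each of the at most $p+1$ rounds uses $O(p^{J+1})$ tests. The restricted run is
an initial part of the unrestricted run, followed by Step~5. So the final $C$
is minimal and is the output, as in the proof of Theorem~\ref{thm:main}. If a
smaller sufficient $C'$ had $|C'\setminus C|\le J$, then
Lemma~\ref{lem:complete} would give a true statement with $|P|\le J$ in the
final search, which is impossible.
\end{proof}

\subsection{Lower bounds for minimum sets}\label{apx:lower}

Both lower bounds are built from graphs, which we turn into models as follows.
Let $\g$ have the form in Assumption~\ref{as:faith} and contain $A\to Y$. Make
all variables binary, with conditional probabilities in $(0,1)$. Generate
$(Z,A)$ from these probabilities. Let $Y_a$ indicate that an independent
uniform variable falls below the conditional probability of $Y=1$, with $A$ set
to $a$.

Then $(Z,A,Y)$ is a Bayesian network on $\g$. Each $(Z,A,Y_a)$ is a Bayesian
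network on $\g^-$ whose parameters form a subvector of the original ones. For a
discrete Bayesian network, the parameters that are not faithful to the graph
form a Lebesgue null set \citep{meek1995}. So we can fix parameters for which
all three laws are faithful. Every test is then answered by d-separation in
$\g$ or, if it is posed in terms of $Y_a$, in $\g^-$. By composition, the
answer is ``independent'' exactly when every pair in $X_1\times X_2$ is
d-separated given $B$.

Fix $1\le k\le p/d$ and split $S$ into a set $E$ of size $dk$ and its
complement $M$. For each $C\subseteq S$ we define a DAG $\g_C$.
\begin{description}
\item[Case $d=1$.] Order $S$ with $M\setminus C$ last, and draw an edge from
each covariate to every later one. Add a hidden vertex $U$ with an edge to each
vertex of $M\setminus C$. The parents of $A$ are $E$, and the parents of $Y$
are $C\cup\{A,U\}$.
\item[Case $d=2$.] Fix a partition of $E$, the same for all $C$, into sets
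$E_A,E_Y$ of size $k$. Order $S$ with $C$ first, then $E\setminus C$, then
$M\setminus C$. Draw an edge from each covariate to every later one, except
between $E_A\setminus C$ and $E_Y\setminus C$. The parents of $A$ are $E_A$,
and the parents of $Y$ are $E_Y\cup\{A\}$.
\end{description}
The graph $\g_S$, obtained for $C=S$, serves as a reference.

\begin{lemma}\label{lem:hard}
In both cases the following hold.
\begin{enumerate}[(i)]
\item $S$ and $C$ are sufficient in $\g_C$. In particular, $\g_C$ gives a model
in $\mathcal M_d$.
\item Every sufficient set in $\g_S$ has at least $k$ elements.
\item If a test with conditioning set $B$ has different answers in $\g_C$ and
$\g_S$, then
\begin{equation}\label{eq:detect}
 C\subseteq B,\qquad B\cap M=C\cap M,\qquad E\not\subseteq B.
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
Write $u-v$ for an edge of either direction between covariates.

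(i) $S$ contains the parents of $A$, so it is sufficient. No vertex of
$M\setminus C$ is an ancestor of $\{A,Y\}\cup C$. Consider the moral graph of
the ancestors of $\{A,Y\}\cup C$ in $\g_C^-$. If $d=1$, all neighbours of $Y$
and $U$ lie in $C\cup\{Y,U\}$. If $d=2$, the vertices outside $C$ split into
$\{A\}\cup(E_A\setminus C)$ and $\{Y\}\cup(E_Y\setminus C)$, and no family
meets both parts. In either case $C$ separates $A$ from $Y$.

(ii) If $d=1$, the paths $A\leftarrow e\to Y$ force a sufficient set to contain
$E$. If $d=2$, the paths $A\leftarrow e-e'\to Y$ force it to contain $E_A$ or
$E_Y$.

(iii) Some pair of vertices is d-separated given $B$ in exactly one of the two
graphs. Here the edge $A\to Y$ is either present in both or removed from both.

\emph{Case $d=1$.} The following pairs are connected in both graphs for every
$B$: two covariates; $A$ and a vertex of $E$; $A$ and $Y$, if $A\to Y$ is
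present; and $Y$ and $v\in M$, through $Y\leftarrow v$ or $Y\leftarrow U\to v$.

Consider $A$ and $v\in M$. If some $e\in E$ is outside $B$, the path
$A\leftarrow e-v$ is open in both graphs. If $E\subseteq B$, an open path must
begin with $A\to Y\leftarrow$. In both graphs such a path exists exactly when
$A\to Y$ is present and $Y\in B$. Similarly, if $E\subseteq B$ and $A\to Y$ is
removed, then $A$ and $Y$ are d-separated in both graphs.

So there is $e\in E\setminus B$ such that the pair is $(e,Y)$ or $(A,Y)$. In
$\g_S$ the pair is connected, by $e\to Y$ or by $A\leftarrow e\to Y$, so it is
d-separated in $\g_C$. It follows that $\g_C$ has no open path from $e$ to $Y$
that avoids $A$, since prefixing $A\leftarrow e$ would keep it open. Hence
$e\notin C$. The paths $e-c\to Y$ for $c\in C$ show that $C\subseteq B$. The
paths $e\to q\leftarrow U\to Y$ for $q\in M\setminus C$ show that $B$ avoids
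$M\setminus C$. This proves \eqref{eq:detect}.

\emph{Case $d=2$.} The two graphs have the same edges at $A$ and $Y$, and these
vertices have the same descendants in both. Take a path between the pair that
is open in one graph. A path with at most one covariate would be open in the
other graph too. So the path has a first covariate $u$ and a last covariate
$v\ne u$. Each of them is an endpoint, or its outer edge points into $A$ or
$Y$. Hence $u,v\notin B$. Moreover, if the other graph had an open path from
$u$ to $v$ inside $S$, we could substitute it for the segment from $u$ to $v$
and connect the pair there.

Therefore the other graph has no such path. As $\g_S$ is complete on $S$, the
other graph is $\g_C$, and one of $u,v$ lies in $E_A\setminus C$ and the other
in $E_Y\setminus C$. The paths $u\leftarrow c\to v$ for $c\in C$ and
$u\to q\leftarrow v$ for $q\in M\setminus C$ are all blocked. Together with
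$u\in E\setminus B$, this proves \eqref{eq:detect}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:count}(ii)]
Let $h=\lceil k/\alpha\rceil$. If $|C|\le h-1$, then $\alpha|C|<k$. So by
Lemma~\ref{lem:hard}(i) and (ii), no output is correct for both $\g_S$ and
$\g_C$.

Run a correct deterministic procedure on $\g_S$, and fix $P\subseteq M$ with
$1\le|P|\le h-1$. We claim that at least $h-|P|$ of its tests have $B\cap M=P$
and $E\not\subseteq B$. Suppose there are fewer. For each of them choose a
vertex of $E\setminus B$, and let $C$ consist of $P$ and the chosen vertices.
Then $|C|\le h-1$, and no test in the run satisfies \eqref{eq:detect}. The
procedure thus receives the same answers on $\g_C$ and returns the same set,
which is a contradiction. Each test has only one value of $B\cap M$, so summing
over $P$ gives at least $t(p-dk,h)$ tests. Maximizing over $k$ gives $T(p)$.

For a randomized procedure, fix $P\subseteq M$ with $|P|=h-1$, and run it on
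$\g_S$ and $\g_P$ with the same random seed. With probability at least $1/3$
both outputs are correct, and hence different. On that event the run on $\g_S$
includes a test with $B\cap M=P$. Summing over $P$, the expected number of
tests on $\g_S$ is at least $\frac13\binom{p-dk}{h-1}$. Now apply
\eqref{eq:single} and part (iii).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:poly}(ii)]
Take $d=1$ and $k=\lfloor p/2\rfloor$. For large $p$ we have
$\binom{p-k}{J+1}>p^J$. So some $P\subseteq M$ of size $J+1$ differs from
$B\cap M$ for every test in the run on $\g_S$. By Lemma~\ref{lem:hard}, the
procedure returns the same set on $\g_P$. This set has at least $k$ elements,
while $P$ is sufficient in $\g_P$.
\end{proof}

\subsection{Lower bound for minimal sets}

For an ordering $\sigma=(v_1,\dots,v_p)$ of $S$, define a DAG $\g_\sigma$ as
follows. It contains $A\to Y$, the edges $v_i\to v_j$ for all $i<j$, and edges
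from each of $v_1,v_2$ to each of $A,Y$. For $i\ge3$, a hidden vertex $U_i$
points to $v_i$; it also points to $A$ if $i$ is even and to $Y$ if $i$ is odd.
We turn $\g_\sigma$ into a model as in Appendix~\ref{apx:lower}. Say that $v_i$
is \emph{linked} to $x$ if $v_i\to x$ or $v_i\leftarrow U_i\to x$. A
\emph{prefix} of $\sigma$ is a set $\{v_1,\dots,v_r\}$ with $r\ge2$.

\begin{lemma}\label{lem:prefix}
In $\g_\sigma$, the sufficient sets are exactly the prefixes. Moreover, if
$x\in\{A,Y\}$ and $v\in S$ are d-separated given $B\subseteq S\cup\{\bar x\}$
in $\g_\sigma$ or in $\g_\sigma^-$, then $B\cap S$ and $(B\cap S)\cup v$ are
prefixes.
\end{lemma}

\begin{proof}
Suppose a path from $A$ to $Y$ in $\g_\sigma^-$ is open given
$\{v_1,\dots,v_r\}$, where $r\ge2$. Its covariate of least index has at most
one parent on the path, so it is a non-collider. Hence all covariates on the
path have index above $r$. The path then starts with $A\leftarrow U_i\to v_i$
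and ends with $v_j\leftarrow U_j\to Y$, so it has a collider. This collider is
a covariate with no descendant in the prefix, a contradiction.

Conversely, a sufficient set contains $v_1$ and $v_2$. If it is not a prefix,
it contains $v_{i+1}$ but not $v_i$ for some $i\ge3$. Then
$x\leftarrow U_i\to v_i\to v_{i+1}\leftarrow U_{i+1}\to\bar x$ is open for the
appropriate $x$, again a contradiction.

For the second statement, let $v=v_s$. It is not linked to $x$, so $s\ge3$. If
$B$ contains some $v_j$ with $j>s$, then
$v_s\to v_{s+1}\leftarrow U_{s+1}\to x$ is open. If $B$ omits some $v_i$ with
$i<s$, take the largest such $i$. When $v_i$ is linked to $x$, the edge
$v_s\leftarrow v_i$ followed by the link is open. Otherwise $i\ge3$ and $i$ has
the parity of $s$. Then $v_{i+1}\in B$, and
$v_s\leftarrow v_i\to v_{i+1}\leftarrow U_{i+1}\to x$ is open. Hence
$B\cap S=\{v_1,\dots,v_{s-1}\}$.
\end{proof}

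\begin{proof}[Proof of Theorem~\ref{thm:minimal}]
By Lemma~\ref{lem:prefix}, each $\g_\sigma$ gives a model in $\mathcal M_1$
whose only minimal sufficient set is $\{v_1,v_2\}$. We answer the tests while
keeping a list of \emph{banned} sets, initially empty. An ordering is
\emph{alive} if none of its prefixes is banned. Given a test
$X_1\indep X_2\mid B$, put $B_0=B\cap S$ and proceed as follows.
\begin{enumerate}[(i)]
\item If $|B_0|<2$, or if $X_1$ and $X_2$ both contain a covariate, answer
``dependent''.
\item Otherwise consider $B_0$ and the sets $B_0\cup v$ for covariates
$v\in X_1\cup X_2$. If there is an alive ordering for which one of these sets
is not a prefix, ban that one set and answer ``dependent''. The ordering stays
alive.
\item Otherwise these sets are prefixes of all alive orderings. The
relabelling that carries one alive ordering to another then fixes the sets
$X_1,X_2,B$. So the test has the same answer for all alive orderings. Give that
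answer.
\end{enumerate}
By Lemma~\ref{lem:prefix}, and because covariates are pairwise adjacent, all
answers are correct for every ordering that is alive at the end. There is such
an ordering; label the covariates so that it is $(1,2,\dots,p)$. Since the
procedure is correct, every alive ordering begins with the pair $\{1,2\}$.

For $r<s$ with $(r,s)\ne(1,2)$, consider the ordering
\[
 r,\ s,\quad r+1,\dots,s-1,\quad 1,\dots,r-1,\quad s+1,\dots,p.
\]
It is not alive, so it has a banned prefix $F$. This set is not of the form
$\{1,\dots,i\}$, because $(1,\dots,p)$ is alive. We claim that $F$ determines
$(r,s)$. First, $s=\max F$. If $1\notin F$, then $r=\min F$. If $1\in F$, then
$F$ consists of exactly two maximal runs of consecutive integers. The upper run
is $\{s\}$ if $r=1$, and it is $\{r,\dots,s\}$, of length at least two, if
$r>1$. This proves the claim.

Hence at least $\binom p2-1$ sets are banned, and each test bans at most one.
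\end{proof}

\end{document}
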